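# Margin-based sampling in low dimensions: When exponentially many queries are worth no more than the seed set

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-based active learning (M-AL) can lose to passive learning (PL) when labels are noisy, or when there are fewer labels than dimensions. With noiseless labels and a budget far above the dimension, it is expected to win. We show that it can lose there too. We construct a centered Gaussian distribution on $\mathbb R^d$, labeled by a halfspace, on which iterative M-AL with a max-margin classifier stays at chance level for $2^d$ labels. PL reaches any fixed accuracy with $O(d)$ labels. More generally, at every budget up to $2^d$, the worst-case error of M-AL on noiseless Gaussian data is $\Theta(\min\{1,d/n_{\rm seed}\})$, which is what its $n_{\rm seed}$ initial random labels already guarantee. These results hold for every $\ell_p$-margin and every unlabeled pool whose size exceeds a quasi-polynomial in $2^d$. In fixed dimension $d\ge3$, with a pool of size $n_u$, the failure can last for $(\log n_u)^{d-2-o(1)}$ labels.

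## 1 Introduction

When labels are expensive and unlabeled data is cheap, a learner may choose which points to label. A standard rule is margin-based active learning (M-AL): fit a classifier, label the point nearest to its decision boundary, and repeat [9, 21]. At the very least, such a rule should not do much worse than passive learning (PL), which labels random points.

Several obstacles are known. M-AL can converge to a suboptimal classifier on non-separable data [6], loses its advantage under heavy label noise [12], and can overlook isolated clusters [16]. Țifrea, Clarysse and Yang [20] showed that none of these ingredients is needed in high dimensions. For noiseless Gaussian and truncated Gaussian data, and a labeling budget $n_\ell\ll d$, they proved that PL beats an oracle version and a two-stage version of M-AL. Sharp asymptotics for related selection rules are available when $n_\ell$ is proportional to $d$ [17, 3, 4].

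The effect found in [20] disappears for $n_\ell\gg d$, where M-AL is usually likened to binary search. Variants that sample from a prescribed band [1], or with a margin-dependent probability [14], do have guarantees in that regime. There are also pools on which no active learner saves labels [5], but these do not show that being active is harmful. To our knowledge, no earlier result shows M-AL losing to PL on noiseless Gaussian data with $n_\ell\gg d$.

We ask how far the negative result of [20] extends, both in the budget and in the size of the error. We analyze the fully iterative algorithm on a single fixed pool, and make the following contributions.

1. We construct a noiseless Gaussian problem on which M-AL has error $1/2\pm2^{-d}$ at **every budget up to $2^d$**, while PL has error $O(d/n_\ell)$ (Theorem 1).

2. For every seed set size and all these budgets, we determine the worst-case error of M-AL on noiseless Gaussian data up to a constant factor. It matches the guarantee for the seed set alone, so our lower bound is optimal (Theorem 1).

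3. In fixed dimension, we show that each additional feature can prolong the failure by a factor of almost $\log n_u$ (Theorem 2). Oracle M-AL succeeds on all these problems (Proposition 3), which reverses the high-dimensional ranking of [20].

The examples need a large pool and an ill-conditioned covariance. In Theorem 1, both the required pool size and the condition number are quasi-polynomial in the largest budget. Appendix A discusses these assumptions.

## 2 Active learning for noiseless classification

We consider covariates $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$, and labels $y=\operatorname{sgn}\langle\theta^\star,x\rangle$. We call this a *noiseless Gaussian problem*. Its classes are balanced. The error of a classifier $\theta$ is $\operatorname{Err}(\theta)=\mathbb P[y\ne\operatorname{sgn}\langle\theta,x\rangle]$.

**The classifier.** Fix $p\in[1,\infty]$. Given a labeled set $\mathcal D_\ell$, the learner outputs the max-$\ell_p$-margin solution
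$$
\hat\theta\in\arg\min\big\{\|\theta\|_p:\ y\langle\theta,x\rangle\ge1\text{ for all }(x,y)\in\mathcal D_\ell\big\}.
$$
Ties are broken by any fixed measurable function of $\mathcal D_\ell$. For $p=2$, this is the limiting direction of gradient descent on the logistic loss [18] and the estimator studied in [20]. Other values of $p$ arise from a vanishing $\ell_p$-penalty [15].

**Collecting the labeled set.** The learner receives $n_{\rm seed}\ge1$ i.i.d. labeled points and an independent pool of $n_u$ i.i.d. unlabeled points. Until it holds $n_\ell$ labels, *M-AL* repeats two steps:

1. Compute $\hat\theta$ from all labeled points.
2. Remove from the pool the point minimizing $|\langle\hat\theta,x\rangle|$, and acquire its label.

We write $\hat\theta_{\rm margin}$ for the classifier trained on the resulting $n_\ell$ points. *Oracle M-AL* uses $\theta^\star$ in the second step and yields $\hat\theta_{\rm oracle}$. *PL* trains on $n_\ell$ i.i.d. points and yields $\hat\theta_{\rm unif}$. As in [20], $\rho=n_{\rm seed}/n_\ell$ is the seed set proportion.

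## 3 Theoretical analysis of margin-based AL in low dimensions

### 3.1 What interpolation alone guarantees

Our benchmark is the following special case of the passive learning theorem of Balcan and Long [1].

**Fact 1.** There is a universal constant $C_0\ge1$ such that, for every noiseless Gaussian problem and every $n\ge1$, the following holds with probability at least $0.999$. Every homogeneous halfspace that correctly classifies $n$ i.i.d. samples has error at most $C_0d/n$.

The result is stated in [1] for $d\ge4$. Smaller $d$ follows by adding irrelevant coordinates. Applied to the passive sample and to the seed set, it gives
$$
\operatorname{Err}(\hat\theta_{\rm unif})\le\frac{C_0d}{n_\ell},\qquad
\operatorname{Err}(\hat\theta_{\rm margin})\le\frac{C_0d}{n_{\rm seed}},\tag{1}
$$
each with probability at least $0.999$ and regardless of $\Sigma$. The second bound ignores all actively acquired labels. We will show that it is nevertheless tight.

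### 3.2 Data distribution

The distribution has $k\ge2$ *strong* features of unit variance and $J\ge1$ *weak* features, so that $d=k+J$. Its other parameters are a scale $\Lambda>1$, an integer $K\ge2$ and $\eta\in(0,1]$. Set $\varepsilon_j=\eta K^{-j}$ for $0\le j<J$, and $\varepsilon_J=0$. Draw $z\sim\mathcal N(0,I_d)$ and let
$$
x=Dz,\qquad D=\operatorname{diag}(\underbrace{1,\dots,1}_{k},\Lambda^{-1},\dots,\Lambda^{-J}),
$$
$$
y=\operatorname{sgn}\langle w^\star,z\rangle,\qquad
w^\star=\sqrt{1-\eta^2}\,e_1+\sum_{j=1}^J\sqrt{\varepsilon_{j-1}^2-\varepsilon_j^2}\;e_{k+j}.
$$
This is a noiseless Gaussian problem with $\theta^\star=D^{-1}w^\star$.

Let $E_j=\operatorname{span}(e_1,\dots,e_{k+j})$, with orthogonal projection $\Pi_j$. The unit vector $w^\star$ has distance $\varepsilon_j$ from $E_j$. Each further weak feature therefore improves the approximation of $w^\star$ by at least a factor $K$, but needs a weight on a scale $\Lambda$ times larger.

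### 3.3 Warm-up: A single weak feature

Take $k=2$, $J=1$ and $\eta=1$. Up to the order of the coordinates, this is the Gaussian model of [20] in dimension three, with $\mu=0$ and $\sigma=1/\Lambda$.

The strong features are independent of the label. They cannot separate more than a few random points, so PL is soon forced to use the weak feature. In contrast, a point on the current decision boundary can be given either label by a small change of the classifier. The queries of M-AL therefore leave the data separable by the strong features. They only shrink the margin, and the weak feature matters only once the margin is about $1/\Lambda$.

This suggests a delay of order $\log\Lambda$ queries. However, points that close to the boundary require a pool of size polynomial in $\Lambda$, hence exponential in the delay. The purpose of using $J$ weak features is that the delays *multiply*, while the logarithms of the required pool sizes only *add*.

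### 3.4 Main results for low-dimensional M-AL

**Theorem 1.** There are universal constants $c,d_0>0$ such that, for all $d\ge d_0$ and $1\le n_{\rm seed}\le2^d$, some distribution from Section 3.2 has the following property. For every $p\in[1,\infty]$ and every $n_u\ge\exp(d^5)$, with probability at least $0.99$,
$$
c\min\Big\{1,\frac d{n_{\rm seed}}\Big\}\le\operatorname{Err}(\hat\theta_{\rm margin})\le C_0\min\Big\{1,\frac d{n_{\rm seed}}\Big\}
\qquad\text{for all }n_{\rm seed}\le n_\ell\le2^d.
$$
If $n_{\rm seed}\le cd$, then on the same event $|\operatorname{Err}(\hat\theta_{\rm margin})-\frac12|\le2^{-d}$ for all these budgets.

The dimension does not have to grow for the failure to occur.

**Theorem 2.** Fix $d\ge3$ and $n_{\rm seed}\ge1$. For every sufficiently large $n_u$, some distribution from Section 3.2 has the following property. For every $p\in[1,\infty]$, with probability at least $0.99$,
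$$
\operatorname{Err}(\hat\theta_{\rm margin})\ge\frac{10^{-4}}{n_{\rm seed}}
\qquad\text{for all }n_{\rm seed}\le n_\ell\le\Big(\frac{\log n_u}{(\log\log n_u)^3}\Big)^{d-2}.
$$
If $n_{\rm seed}\le2$, then on the same event the error is $\frac12\pm o(1)$ as $n_u\to\infty$, uniformly over these budgets.

For comparison, we record a simple bound that makes precise the low-dimensional intuition of [20] about oracle M-AL.

**Proposition 3.** There is a universal constant $C$ such that, for every noiseless Gaussian problem and $n_u\ge n_\ell\ge n_{\rm seed}+Cd$, we have $\operatorname{Err}(\hat\theta_{\rm oracle})\le Cn_\ell/n_u$ with probability at least $0.99$.

Both theorems follow from one non-asymptotic statement, Theorem 4 in Appendix B. Proposition 3 is proved in Appendix D.

### 3.5 Proof sketch and interpretation

We describe a classifier by $w=D\theta$, and suppress factors polynomial in $d$ and $\log n_\ell$. Suppose that the classifier is, up to a negligible component, in $E_j$.

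**The norm grows slowly.** A new query has score almost zero, and its signed score must be raised to one. This can be done by adding a multiple of $\Pi_jw^\star$. Since that vector is close to the ground truth, it lowers earlier signed scores by only about $K^{-j}$. Rescaling the old classifier by $1+K^{-j}$ compensates for this loss. So $\log\|\hat\theta\|_p$ grows by at most about $K^{-j}$ per query, and the next weak feature stays out of reach for about $K^j\log\Lambda$ queries. The better the current features approximate the ground truth, the longer this takes.

**Earlier queries confine the classifier.** Slow growth is not enough, because $E_j$ contains very accurate classifiers. However, a query near the boundary of $w$ refutes any given classifier in $E_j$ that is not close to $w$ with probability at least about $K^{-j}$. After many more than $K^j$ queries, the surviving classifiers are close to most of the earlier iterates. Even the best classifier in $E_j$ has then made a training error, while one near the initial guess has made none. Comparing consecutive values of $j$ shows that the classifier barely moves.

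**Related techniques.** Tracking the norm of a max-margin solution as constraints arrive is familiar from online learning [10]. The refutation step uses a net argument of the kind common in one-bit compressed sensing [8]. M-AL can also be viewed as a cutting-plane method [21, 11], and Kelley's cutting-plane method is exponentially slow on a specially designed objective [13, Section 3.3]. In our example, the cuts come from an i.i.d. Gaussian pool.

**Interpretation of the results.** With a small seed set, M-AL needs more than $2^d$ labels to reach error $0.49$, whereas PL needs $O(d)$ labels to reach error $0.01$. For $n_{\rm seed}\ge d$, Theorem 1 and (1) show that the error of M-AL exceeds that of PL by a factor $\Omega(1/\rho)$.

The mechanism differs from that of [20]. There, the damage is done by points near the *optimal* boundary, and oracle M-AL suffers most. Here it is done by points near the learner's *own* boundary, and oracle M-AL is almost exact.

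## 4 Discussion and future work

Noiseless labels, Gaussian covariates and a budget exponential in the dimension do not suffice for M-AL to compete with PL. Over this range of budgets and for large pools, its worst-case guarantee comes entirely from its uniformly sampled labels. By Fact 1, spending a constant fraction of the budget on i.i.d. samples recovers the passive guarantee up to a constant. By Theorem 1, a seed set that is a vanishing fraction of the budget does not, once $n_\ell\gg d$.

Our bound on the error is tight, but we do not know the exact dependence of the duration of the failure on the pool size. Is the exponent $d-2$ in Theorem 2 optimal? Can a failure that is exponentially long in $d$ occur on Gaussian data with a pool of size polynomial in the budget?

## A Discussion of the assumptions

**Pool size.** Like the results of [20], Theorem 1 only requires a lower bound on $n_u$, so more unlabeled data does not help. Our requirement is much stronger than theirs: for the largest budget $n=2^d$, it reads $n_u\ge\exp((\log_2n)^5)$. We have not optimized the constants, and we make no claim about how often the failure occurs in practice.

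**Conditioning.** The covariance in Theorem 1 has condition number $\Lambda^{2J}\le\exp(d^5)$. For $p=2$, requiring standardized features does not exclude the example. By the Schur–Horn theorem, some rotation gives all features the same variance, and M-AL is equivariant under rotations and global rescaling. Full whitening does exclude it. After whitening, the band-based algorithm of [1] reaches error $\epsilon$ with $O((d+\log\log\frac1\epsilon)\log\frac1\epsilon)$ labels, so the problem is not hard for active learning as such.

**Order of limits.** Our statements cover a long but finite range of budgets. They do not conflict with results such as [12], which fix the distribution and let the budget tend to infinity.

## B Formal statement and proofs of the main results

### B.1 Preliminaries

Write $m=n_{\rm seed}$, $N=n_u$, and $|\cdot|$ for the Euclidean norm. We represent a labeled point by $a=yz$ and a classifier by $w=D\theta$, so that $y\langle\theta,x\rangle=\langle w,a\rangle$. The learner minimizes $\|w\|:=\|D^{-1}w\|_p$ subject to $\langle w,a\rangle\ge1$ for all labeled points. Comparing $\ell_p$-norms gives
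$$
|w|\le\sqrt d\,\|w\|,\qquad
\operatorname{dist}(w,E_j)\le\sqrt d\,\Lambda^{-j-1}\|w\|,\qquad
\|v\|\le\sqrt d\,\Lambda^j|v|\ \text{ for }v\in E_j.\tag{2}
$$

Let $w_t$ be the classifier after $t$ queries and let $u_t=w_t/|w_t|$. Its error is $\angle(u_t,w^\star)/\pi$. Queries are numbered from zero. Query $t$ is the remaining pool point $z_t$ that minimizes $|\langle u_t,z\rangle|$, and $a_t=y_tz_t$.

For unit vectors, let $\Delta(u,v)=\sin\angle(u,v)=\|uu^\top-vv^\top\|_{\rm op}$. This satisfies the triangle inequality. For a nonzero subspace $E$, $\operatorname{dist}(u,E)$ is the minimum of $\Delta(u,v)$ over unit $v\in E$. Hence
$$
|\operatorname{dist}(u,E)-\operatorname{dist}(v,E)|\le\Delta(u,v).\tag{3}
$$
Finally, if $Z\sim\mathcal N(0,s^2)$ is independent of $Y$, then
$$
|Z+Y|\text{ has a density bounded by }1/s.\tag{4}
$$

### B.2 A non-asymptotic lower bound

Given $k,J,K,\eta$ and $m$, choose $M\ge1$ and
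$$
B\ge\max\{10^4,\ d,\ m,\ M,\ 1/\eta,\ K^J\}.
$$
Define
$$
R=5\sqrt{d+\log B},\qquad A=\lceil320Md\log B\rceil,\qquad L=200AKR\log B,\qquad\Lambda=e^{3L}.
$$
Let $T_j=AK^{j+1}$ for $0\le j<J$, and $T=T_{J-1}=AK^J$. Throughout, $j$ ranges over $0,\dots,J-1$. We freely use the bounds
$$
R\le B,\qquad T\le B^4,\qquad e^L\ge B^{100},\qquad\varepsilon_j\ge B^{-2},\qquad K^{-j}/M\ge B^{-2}.
$$

**Assumption 1.** The seed set satisfies the following conditions.

- (S1) Every seed point has $|a|\le R$.
- (S2) Some $v\in E_0$ with $|v|\le B$ has $\langle v,a\rangle\ge1$ for all seed points.
- (S3) Every unit vector $u$ with $\langle u,a\rangle>0$ for all seed points has $\Delta(u,w^\star)\le M\eta$.

**Theorem 4.** Let $N\ge\Lambda^{2J}$, and condition on a seed set satisfying Assumption 1. With probability at least $1-6/B$,
$$
\operatorname{dist}(u_t,E_0)\le4B^{-2}\qquad\text{for all }0\le t\le T.
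$$
On this event, all these classifiers have error at least $\eta/(2\pi)$. If $\eta=1$, their errors are within $2B^{-2}$ of $1/2$.

### B.3 Proof of Theorem 4

The proof has four steps. The lemmas are proved in Appendix C.

**Step 1: Removing the dependence on the pool.** The *resampled process* runs M-AL from the same seed set, but selects query $t$ from $N-t$ fresh i.i.d. points. Given the past, its query has the form
$$
z_t=g_t+\delta_tu_t,\qquad g_t\sim\mathcal N(0,I_d-u_tu_t^\top),
$$
where $\delta_t$ is independent of $g_t$, and $|\delta_t|$ is the smallest absolute value among $N-t$ standard normal variables. Call query $t$ *good* if
$$
|z_t|\le R,\qquad|\delta_t|\le N^{-1/2},\qquad|\Pi_0z_t|\ge B^{-5}.
$$
Call time $t$ *regular* if all earlier queries are good and $\|w_t\|\le\Lambda^Je^{-L}$. By (2), at a regular time
$$
|w_t|\,N^{-1/2}\le\sqrt d\,e^{-L}\le B^{-99}.\tag{5}
$$

**Lemma 5.** (a) With probability at least $1-3/B$, the first $T$ queries of the resampled process are good.

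(b) M-AL and the resampled process can be coupled so that the following event has probability at most $1/B$: all times $t<T$ are regular for the resampled process, but the two processes differ in one of their first $T$ queries.

The remaining lemmas concern the resampled process.

**Step 2: Bounding the growth of the norm.** Let $\gamma_t=\langle w^\star,a_t\rangle=|\langle w^\star,z_t\rangle|$, and define
$$
V_t^{(j)}=\max\{\|w_t\|,\Lambda^je^L\},\qquad
h_j(\gamma)=\begin{cases}7\log B,&\gamma<2\varepsilon_jR,\\[2pt] 8\varepsilon_jR/\gamma,&\gamma\ge2\varepsilon_jR.\end{cases}
$$

**Lemma 6.** If time $t$ is regular and query $t$ is good, then for every $j$,
$$
\log V_{t+1}^{(j)}\le\log V_t^{(j)}+h_j(\gamma_t).
$$

**Lemma 7.** With probability at least $1-1/B$, for every $j$,
$$
S_j:=\sum_{t<T_j}h_j(\gamma_t)\,\mathbb 1\{\Delta(u_t,w^\star)\ge\eta/2\}\le L.
$$

**Step 3: Confining the classifier.** Call a unit vector $u$ *$j$-admissible* if
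$$
\operatorname{dist}(u,E_j)\le B^{-20}\qquad\text{and}\qquad\eta/2\le\Delta(u,w^\star)\le M\eta.
$$

**Lemma 8.** With probability at least $1-1/B$, the following holds for all $j$ and all $t\le T$. Suppose that queries $0,\dots,t-1$ are good, that $u_0,\dots,u_{t-1}$ are $j$-admissible, and that $\operatorname{dist}(u_t,E_j)\le B^{-20}$. Then $\Delta(u_s,u_t)\le2B^{-3}$ for all but at most $AK^j/4$ indices $s<t$.

**Step 4: Induction over time.** We work on the events of Lemmas 5(a), 7 and 8. We prove by induction on $t\le T$ that, for every $j$ with $t\le T_j$,
$$
\|w_t\|\le\Lambda^je^{2L},\tag{6}
$$
$$
\operatorname{dist}(u_t,E_0)\le(4j+1)B^{-3}.\tag{7}
$$

We first note the consequences of these bounds. For $j=J-1$, (6) says that time $t$ is regular. By (S1), we have $|w_t|\ge1/R$. Hence (2) and (6) give
$$
\operatorname{dist}(u_t,E_j)\le\sqrt d\,Re^{-L}\le B^{-20}.\tag{8}
$$
Since $J\le B$, the right side of (7) is at most $4B^{-2}$. As $\operatorname{dist}(w^\star,E_0)=\eta$, inequality (3) then gives
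$$
\Delta(u_t,w^\star)\ge\eta-4B^{-2}\ge\eta/2.\tag{9}
$$
Together with (S3), this shows that $u_t$ is $j$-admissible whenever $t\le T_j$.

Now assume (6) and (7) at all times before $t$, and let $t\le T_j$. By (S2) and (2), $\|w_0\|\le\sqrt d\,B\le e^L$, so $V_0^{(j)}=\Lambda^je^L$. All earlier times are regular and satisfy (9). Lemmas 6 and 7 therefore give
$$
\|w_t\|\le V_0^{(j)}\exp\Big(\sum_{s<t}h_j(\gamma_s)\Big)\le\Lambda^je^{L}e^{S_j}\le\Lambda^je^{2L}.
$$
This proves (6), and hence (8), at time $t$.

It suffices to prove (7) for the smallest $j$ with $t\le T_j$. If $j=0$, it follows from (8). Otherwise, let $t'=T_{j-1}=AK^j<t$. Apply Lemma 8, with this $j$, at both $t$ and $t'$. The two applications exclude at most $AK^j/2$ of the $AK^j$ indices $s<t'$. Some $u_s$ is thus within $2B^{-3}$ of both $u_t$ and $u_{t'}$, so $\Delta(u_t,u_{t'})\le4B^{-3}$. By (3) and the induction hypothesis at time $t'$,
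$$
\operatorname{dist}(u_t,E_0)\le(4(j-1)+1)B^{-3}+4B^{-3}=(4j+1)B^{-3}.
$$
This completes the induction.

With probability at least $1-5/B$, the resampled process is therefore regular and satisfies (7) at all times $t\le T$. Lemma 5(b) transfers (7) to M-AL, at the cost of a further $1/B$ in probability. By (9), the error is at least $\Delta(u_t,w^\star)/\pi\ge\eta/(2\pi)$. If $\eta=1$, then $w^\star\perp E_0$, so $|\langle u_t,w^\star\rangle|\le4B^{-2}$. The error then differs from $1/2$ by at most $\arcsin(4B^{-2})/\pi\le2B^{-2}$. ∎

### B.4 Proofs of Theorems 1 and 2

By Gaussian concentration, a standard Gaussian vector of dimension at most $d$ satisfies
$$
\mathbb P\big[|z|>R-1\big]\le\mathbb P\big[|z|>\sqrt d+\sqrt{10\log B}\,\big]\le B^{-5}.\tag{10}
$$
Thus (S1) fails with probability at most $1/B$. The condition on the pool in Theorem 4 is $\log N\ge6JL$, where
$$
6JL=O\big(MKd^2\sqrt{d+\log B}\,\log^2B\big).\tag{11}
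$$
For Theorem 1, we verify (S2) with the following lemma, proved in Appendix D.

**Lemma 9.** Let $d$ be sufficiently large, $k=\lceil d/2\rceil$ and $m\eta\le10^{-5}d$. With probability at least $0.999$, some $v\in E_0$ with $|v|\le8\sqrt m/(\eta\sqrt d)$ has $\langle v,a\rangle\ge1$ for all seed points.

**Proof of Theorem 1.** Choose
$$
k=\lceil d/2\rceil,\quad J=\lfloor d/2\rfloor,\quad K=4,\quad\eta=\min\{1,10^{-5}d/m\},\quad M=10^5\pi C_0,\quad B=4^d.
$$
For large $d$, each of $m$, $1/\eta$ and $K^J$ is at most $2^d$, so this choice of $B$ is allowed. Lemma 9 gives (S2), since $8\sqrt m/(\eta\sqrt d)\le B$.

By Fact 1, with probability at least $0.999$, every unit vector $u$ that correctly classifies the seed set has error at most $C_0d/m$. This gives the upper bound in the theorem. It also gives $\Delta(u,w^\star)\le\min\{1,\pi C_0d/m\}\le M\eta$, which is (S3).

By (11), $6JL=O(d^{9/2})\le d^5$ for large $d$. Moreover, $T=A4^J\ge2^d$. Theorem 4 now gives the lower bound with $c=10^{-5}/(2\pi)$. If $m\le cd$, then $\eta=1$, and the error is within $2B^{-2}\le2^{-d}$ of $1/2$. The total failure probability is at most $0.002+7/B<0.01$. ∎

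**Proof of Theorem 2.** Choose
$$
k=2,\qquad J=d-2,\qquad K=\Big\lceil\frac{\log N}{(\log\log N)^3}\Big\rceil,\qquad B=K^J.
$$
Let $\eta=1$ if $m\le2$, and $\eta=1/(1000m)$ otherwise. Take $M=1/\eta$, so that (S3) is automatic. Since $d$ and $m$ are fixed, the choice of $B$ is allowed for large $N$.

If $m\le2$, the projections of the seed points onto $E_0$ are independent standard Gaussian vectors in the plane. They are almost surely linearly independent, so (S2) holds with probability tending to one as $B\to\infty$.

If $m>2$, then $e_1$ misclassifies a random point with probability $\arcsin(\eta)/\pi\le\eta/2$. The first coordinate of a random point has absolute value below $1/B$ with probability at most $1/B$. Hence $v=Be_1$ satisfies (S2) with probability at least $1-1/2000-m/B$.

Finally, (11) gives $6JL=O(K(\log\log N)^{5/2})=o(\log N)$. Theorem 4 applies, with $T\ge K^{d-2}$ and $\eta/(2\pi)\ge10^{-4}/m$. ∎

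## C Proofs of the main lemmas

### C.1 Proof of Lemma 5

(a) Condition on the past. By (10), $|g_t|\le R-1$ except with probability $B^{-5}$. Since $N-t\ge N/2$,
$$
\mathbb P\big[|\delta_t|>N^{-1/2}\big]\le\big(1-\tfrac12N^{-1/2}\big)^{N/2}\le e^{-\sqrt N/4}\le B^{-5}.\tag{12}
$$
As $k\ge2$, there is a unit vector $e\in E_0$ orthogonal to $u_t$. Then $|\Pi_0z_t|\ge|\langle e,g_t\rangle|$, and by (4) this is at least $B^{-5}$ except with probability $B^{-5}$. A union bound over $T\le B^4$ queries proves (a).

(b) For either process, write $\delta_s=\langle u_s,z_s\rangle$ and
$$
U_t=\bigcup_{s<t}\{z:\ |\langle u_s,z\rangle|\le|\delta_s|\}.
$$
If one removes from an i.i.d. sample the point minimizing a continuously distributed score, then given this point, the others are i.i.d. conditioned on having a larger score. Each $u_s$ depends only on the seed set and the earlier queries. By induction, given the first $t$ queries of M-AL, the remaining pool is i.i.d. from the law $\nu_t$ of a standard Gaussian vector conditioned to lie outside $U_t$.

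Suppose that the two processes agree before time $t$, and that $t$ is regular. Draw $N-t$ standard Gaussian points, and let the resampled process select among them. Then replace each point in $U_t$ by an independent draw from $\nu_t$, and let M-AL select from the modified sample. The modified points are i.i.d. from $\nu_t$, so both queries have the correct conditional law. The modified points are also independent of the set of replaced indices.

The two queries agree unless M-AL selects a replacement, or the resampled query lies in $U_t$. By the independence just noted, the first event has probability equal to the Gaussian measure of $U_t$. This is at most $TN^{-1/2}\le TB^{-97}$.

For the second event, fix $s<t$. Using (5) and $\langle w_t,a_s\rangle\ge1$, we get
$$
B^{99}N^{-1/2}\le\frac1{|w_t|}\le\langle u_t,a_s\rangle\le|\delta_s|+R\,\Delta(u_s,u_t).
$$
Hence $\Delta(u_s,u_t)\ge B^{97}N^{-1/2}$. The variable $\langle u_s,g_t\rangle$ is Gaussian with standard deviation $\Delta(u_s,u_t)$. By (4), the resampled query lies in the $s$-th slab with probability at most $|\delta_s|/\Delta(u_s,u_t)\le B^{-97}$.

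The queries thus differ with probability at most $2TB^{-97}$. After a disagreement or an irregular time, let the processes run independently. Summing over $t<T$ bounds the probability in (b) by $2T^2B^{-97}\le1/B$. ∎

### C.2 Proof of Lemma 6

Suppose that a vector $v$ and a number $\beta\in[0,2B^6]$ satisfy
$$
\langle v,a_t\rangle\ge2,\qquad
\langle v,a\rangle\ge-\beta\ \text{ for all earlier labeled points }a,\qquad
\|v\|\le\beta\Lambda^je^L.\tag{13}
$$
Let $w'=(1+\beta)w_t+v$. For earlier points, $\langle w',a\rangle\ge(1+\beta)-\beta=1$. For the new point, (5) gives $\langle w',a_t\rangle\ge2-(1+\beta)B^{-99}\ge1$. So $w'$ is feasible, and $\|w_{t+1}\|\le\|w'\|$. It follows that
$$
V_{t+1}^{(j)}\le(1+2\beta)V_t^{(j)}.
$$
It remains to satisfy (13) with $\log(1+2\beta)\le h_j(\gamma_t)$.

*Case $\gamma_t\ge2\varepsilon_jR$.* Take $v=4\Pi_jw^\star/\gamma_t$ and $\beta=4\varepsilon_jR/\gamma_t\le2$. Every labeled point satisfies
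$$
\langle\Pi_jw^\star,a\rangle\ge\langle w^\star,a\rangle-\varepsilon_jR.
$$
The right side is at least $-\varepsilon_jR$ because the labels are noiseless, and it is at least $\gamma_t/2$ for $a=a_t$. This gives the first two conditions in (13). By (2),
$$
\|v\|\le\frac{4\sqrt d\,\Lambda^j}{\gamma_t}=\beta\Lambda^j\frac{\sqrt d}{\varepsilon_jR}\le\beta\Lambda^jB^2,
$$
which gives the third. Finally, $\log(1+2\beta)\le2\beta=h_j(\gamma_t)$.

*Case $\gamma_t<2\varepsilon_jR$.* Take $v=2\Pi_0a_t/|\Pi_0a_t|^2$ and $\beta=2B^6$. Then $\langle v,a_t\rangle=2$ and $|v|\le2B^5$. Hence $\langle v,a\rangle\ge-2B^5R\ge-\beta$, and $\|v\|\le2\sqrt d\,B^5\le\beta$ by (2). Finally, $\log(1+4B^6)\le7\log B$. ∎

### C.3 Proof of Lemma 7

Fix $j$ and put $b=2\varepsilon_jR$. Condition on a past with $\Delta(u_t,w^\star)\ge\eta/2$. The variable $\langle w^\star,g_t\rangle$ is Gaussian with standard deviation $\Delta(u_t,w^\star)$. By (4), $\gamma_t$ has a density bounded by $2/\eta$. Splitting its range at $b$ and at $\max\{b,\eta\}$ gives
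$$
\begin{aligned}
\mathbb E\,h_j(\gamma_t)
&\le\frac{2b}\eta\cdot7\log B+\int_b^{\max\{b,\eta\}}\frac{4b}\gamma\cdot\frac2\eta\,d\gamma+\frac{4b}\eta\\
&\le\frac b\eta\,(22\log B+4)\le50RK^{-j}\log B.
\end{aligned}
$$
Here we used $\eta/b\le B$ and $b/\eta=2RK^{-j}$.

Each summand of $S_j$ lies in $[0,7\log B]$, and its indicator is determined by the past. Using $e^x\le1+2x$ on $[0,1]$ and conditioning successively,
$$
\mathbb E\exp\Big(\frac{S_j}{7\log B}\Big)\le\exp\Big(\frac{100}7RK^{-j}T_j\Big)=\exp\Big(\frac{100}7AKR\Big).
$$
Markov's inequality yields $\mathbb P[S_j>L]\le\exp(-100AKR/7)\le B^{-2}$. A union bound over the $J\le B$ values of $j$ finishes the proof. ∎

### C.4 Proof of Lemma 8

Fix $j$ and a unit vector $q\in E_j$, and let $\tau=B^{-6}$. Query $s$ is a *test* for $q$ if $u_s$ is $j$-admissible and $\Delta(u_s,q)\ge B^{-3}$. This property is determined before the query is drawn. The query *refutes* $q$ if $\langle q,a_s\rangle\le-\tau$.

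**A test refutes $q$ with conditional probability at least $K^{-j}/(8M)$.** Write $u=u_s$, and let $q'$ and $w'$ be the projections of $q$ and $w^\star$ onto $u^\perp$. Then $|q'|\ge B^{-3}$ and $\eta/2\le|w'|\le M\eta$.

Let $\alpha q+\beta u$ be the projection of $w^\star$ onto $\operatorname{span}(q,u)$. It has norm at most one, and its component orthogonal to $q$ has norm $|\beta|\Delta(u,q)$. So $|\beta|\le B^3$, and this projection is within $B^{-17}$ of $E_j$. Consequently,
$$
|w'|\sin\angle(q',w')=\operatorname{dist}\big(w^\star,\operatorname{span}(q,u)\big)\ge\varepsilon_j-B^{-17}\ge\varepsilon_j/2.
$$
The vector $g_s$ is standard Gaussian in $u^\perp$. Hence $\langle q,g_s\rangle$ and $\langle w^\star,g_s\rangle$ have opposite signs with probability
$$
\frac{\angle(q',w')}\pi\ge\frac{\varepsilon_j}{2\pi M\eta}=\frac{K^{-j}}{2\pi M}.
$$
Discard the events $|\langle q,g_s\rangle|\le2\tau$, $|\langle w^\star,g_s\rangle|\le2\tau$ and $|\delta_s|>\tau$. By (4) and (12), their total probability is at most
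$$
2\tau B^3+4\tau/\eta+B^{-5}\le3B^{-3}.
$$
On what remains of the opposite-sign event, $y_s=\operatorname{sgn}\langle w^\star,g_s\rangle$ and $\langle q,a_s\rangle\le-2\tau+\tau=-\tau$. The claim follows because $K^{-j}/M\ge B^{-2}$ and $\frac1{2\pi}-\frac3B\ge\frac18$.

**Union bound.** By successive conditioning, the probability that $q$ undergoes $\lceil AK^j/4\rceil$ tests without being refuted by any of them is at most
$$
\exp\big(-A/(32M)\big)\le B^{-10d}.
$$
For each $j$, fix a $B^{-8}$-net $Q_j$ of the unit sphere of $E_j$, of size at most $(3B^8)^d\le B^{9d}$. With probability at least $1-JB^{-d}\ge1-1/B$, no point of any $Q_j$ survives that many tests.

Assume this event and the hypotheses of the lemma. There is $q\in Q_j$ with $|q-u_t|\le2B^{-20}+B^{-8}\le2B^{-8}$. For every $s<t$, we have $\langle u_t,a_s\rangle>0$ and $|a_s|\le B$, so
$$
\langle q,a_s\rangle>-2B^{-7}>-\tau.
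$$
Thus no query $s<t$ refutes $q$, and at most $AK^j/4$ of them are tests for $q$. Every other $s<t$ has $\Delta(u_s,q)<B^{-3}$, and therefore $\Delta(u_s,u_t)\le2B^{-3}$. ∎

## D Technical proofs

### D.1 Proof of Lemma 9

We use Gordon's inequality [7] in the form of [19, Theorem II.1(i)]. Let $G\in\mathbb R^{m\times(k-1)}$, $g\in\mathbb R^{k-1}$ and $g'\in\mathbb R^m$ have independent standard normal entries. For compact sets $S\subset\mathbb R^m$ and $S'\subset\mathbb R^{k-1}$, continuous $\psi$, and $r\in\mathbb R$,
$$
\mathbb P\Big[\min_{\lambda\in S}\max_{v\in S'}\{\lambda^\top Gv+\psi(\lambda,v)\}<r\Big]
\le2\,\mathbb P\Big[\min_{\lambda\in S}\max_{v\in S'}\{|\lambda|\langle g,v\rangle+|v|\langle g',\lambda\rangle+\psi(\lambda,v)\}\le r\Big].
$$

Write the first $k$ coordinates of the $i$-th seed point $a=yz$ as $(b_i,G_i)$, with $b_i\in\mathbb R$. The label does not depend on coordinates $2,\dots,k$. So the matrix $G$ with rows $G_i$ is standard Gaussian and independent of $b=(b_i)$. Conditionally on $b$, apply the inequality with $S$ the set of nonnegative unit vectors, $S'$ the sphere of radius $\eta$, and $\psi=\langle\lambda,b\rangle$. Writing $x_-$ for the entrywise negative part, we obtain
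$$
\mathbb P\Big[\min_{\lambda\in S}\{\langle\lambda,b\rangle+\eta|G^\top\lambda|\}<\frac{\eta\sqrt d}5\Big]
\le2\,\mathbb P\Big[\eta|g|-|(b+\eta g')_-|\le\frac{\eta\sqrt d}5\Big].\tag{14}
$$

Since $\langle e_1,w^\star\rangle=\sqrt{1-\eta^2}$, each $b_i+\eta g_i'$ is distributed as $\sqrt{1-\eta^2}\,|\xi|+\sqrt2\,\eta Z$, with $\xi$ and $Z$ independent standard normal variables. We claim that its negative part has second moment at most $2\eta^3$. If $\eta\ge1/2$, this moment is at most $2\eta^2\mathbb EZ_-^2=\eta^2\le2\eta^3$. If $\eta<1/2$, the first summand has a density bounded by one, so the moment is at most $\mathbb E(\sqrt2\,\eta Z_-)^3/3\le\eta^3$.

By Markov's inequality,
$$
\mathbb P\big[|(b+\eta g')_-|>\eta\sqrt d/4\big]\le32m\eta/d\le3.2\cdot10^{-4}.
$$
For large $d$, we also have $\mathbb P[|g|<\sqrt d/2]\le10^{-4}$. The probability on the left of (14) is therefore below $0.001$.

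Outside that event, every $\lambda$ in the probability simplex satisfies
$$
\max_{|v|\le\eta}\langle\lambda,b+Gv\rangle\ge|\lambda|\frac{\eta\sqrt d}5\ge\frac{\eta\sqrt d}{5\sqrt m}=:r_0.
$$
By the minimax theorem, some $v$ with $|v|\le\eta$ has $b_i+\langle G_i,v\rangle\ge r_0$ for all $i$. The vector $(1,v,0,\dots,0)/r_0\in E_0$ has norm at most $\sqrt2/r_0$, which proves the lemma. ∎

### D.2 Proof of Proposition 3

Whiten the covariates, and let $w^\star$ be the unit normal of the true boundary. Put $n_q=n_\ell-n_{\rm seed}$ and $\delta=4n_q/n_u$. We may assume $\delta\le1$, since otherwise the bound is trivial for $C\ge4$.

The slab $|\langle w^\star,z\rangle|\le\delta$ has probability at least $\delta/2$. By a Chernoff bound, it contains at least $n_q$ pool points, and hence all oracle queries, except with probability $e^{-n_q/4}$.

The selection and the labels depend only on $\langle w^\star,z\rangle$. So the components $g_i$ of the queried points $a_i$ orthogonal to $w^\star$ are i.i.d. standard Gaussian. Consider the halfspaces $\{g:\langle v,g\rangle\le-|v|\}$, for nonzero $v\perp w^\star$. Each has probability greater than $0.15$, and they form a class of VC dimension at most $d$. By the $\epsilon$-net theorem [2], $n_q\ge Cd$ i.i.d. points hit every set of such a class with probability at least $0.999$, for a sufficiently large universal $C$.

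On these events, let $w=\alpha w^\star+v$, with $v\perp w^\star$, classify all queries correctly. If $v=0$, its error is zero. Otherwise, some query satisfies
$$
0<\langle w,a_i\rangle\le\alpha\langle w^\star,a_i\rangle-|v|.
$$
As $0\le\langle w^\star,a_i\rangle\le\delta$, this forces $\alpha>0$ and $|v|<\alpha\delta$. The error of $w$ is then $\arctan(|v|/\alpha)/\pi\le\delta/\pi\le Cn_\ell/n_u$. ∎
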